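\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\sd}{\mathsf d}
\newcommand{\slo}{|\mathrm D^- f|}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Short proofs of global convergence]{Short proofs of global convergence\\
under a local Kurdyka--{\L}ojasiewicz condition\\ in metric spaces}
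\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dello Schiavo, Maas and Pedrotti showed that a Kurdyka--{\L}ojasiewicz inequality
on a ball around the initial point forces gradient flows and proximal point
sequences in a complete metric space to converge to a global minimiser.
We give short, self-contained proofs of both theorems.
For gradient flows, confinement to the ball is read off from a truncated Lyapunov
function, which decreases both inside and outside the ball.
For proximal point sequences, we use a single comparison on a ball whose radius is
the drop of the desingularised energy.
This argument also covers the critical radius, which was excluded in discrete time,
and it yields the optimal rate in the Polyak--{\L}ojasiewicz case.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $f\colon\R^n\to[0,\infty)$ be smooth. Two standard ways to search for a zero
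of $f$ from a point $x_0$ are the \emph{gradient flow} and its
\emph{implicit discretisation} with step-size $\tau>0$,
\begin{equation}\label{eq:smooth}
  \ddt y_t=-\nabla f(y_t)
  \qquad\text{and}\qquad
  y_{k+1}=y_k-\tau\nabla f(y_{k+1}),
  \qquad y_0=x_0 .
\end{equation}
One would like to guarantee success by inspecting $f$ only near $x_0$.

\subsection*{The length estimate of {\L}ojasiewicz}
Suppose that $\theta'(f)\,|\nabla f|\ge1$ in some region, for an increasing
function $\theta$ with $\theta(0)=0$. While the flow is in that region,
$\theta(f(y_t))$ decreases at least as fast as $y_t$ moves. The length travelled
there is thus at most $\theta(f(x_0))$. This observation goes back to
{\L}ojasiewicz \cite{Loj} and Kurdyka \cite{Kur}.

\subsection*{Conditions centred at the initial point}
If the region is a ball around $x_0$ of radius at least $\theta(f(x_0))$, this
length does not suffice to escape. Criteria of this kind, with $\theta$ a multiple
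of the square root, are due to Oymak and Soltanolkotabi \cite{OS} and to Chatterjee
\cite{Cha}. Dello Schiavo, Maas and Pedrotti \cite{DMP} treated general $\theta$
and lower semicontinuous functionals on complete metric spaces. The purpose of this
note is to simplify the proofs of their two main theorems.

\subsection{Main results}
Throughout, $(X,\sd)$ is a complete metric space, $f\colon X\to[0,\infty]$ is lower
semicontinuous, $x_0\in\dom(f)\coloneqq\{f<\infty\}$, and $r>0$. We write
$B_r(x_0)$ for the open ball and $\overline{B_r(x_0)}$ for its closure. The slope
$\slo$ and curves of maximal slope are recalled in \S\ref{sec:prelim}. The next two
definitions are those of \cite{DMP}.

\begin{definition}[Parameter function]
A \emph{parameter function} is a continuous map $\theta\colon[0,\infty)\to[0,\infty)$
that vanishes at $0$ and has a continuous, strictly positive derivative on
$(0,\infty)$. To it we attach
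\[
  g\coloneqq\theta\circ f,\qquad
  \eta(u)\coloneqq\int_1^u\theta'(s)^2\,\mathrm ds,\qquad
  \Gamma\coloneqq\eta\circ\theta^{-1}.
\]
The values $\theta(\infty)$, $\eta(0)$, $\eta(\infty)$ are understood as limits,
possibly infinite. For $a\ge\theta(\infty)$ we put $\Gamma(a)\coloneqq\eta(\infty)$.
\end{definition}

\begin{definition}[Conditions $(A)$ and $(A')$]
Let $U\coloneqq B_r(x_0)\cap\{0<f\le f(x_0)\}$. \emph{Condition $(A)$} asks for a
parameter function with
\[
  g(x_0)\le r
  \qquad\text{and}\qquad
  \theta'(f(x))\,\slo(x)\ge1\quad\text{for every }x\in U .
\]
\emph{Condition $(A')$} asks in addition that $g(x_0)<r$.
\end{definition}

The first theorem is \cite[Thm.~1.4]{DMP}.

\begin{theorem}[Gradient flows]\label{t:flow}
Assume $(A)$. Let $(y_t)_{t\in[0,T)}$, $0<T\le\infty$, be a curve of maximal slope
for $f$ with $y_0=x_0$, and put $t_*\coloneqq\inf\{t\in[0,T):f(y_t)=0\}\wedge T$.
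\begin{enumerate}[$(i)$]
\item \emph{(confinement)} The curve lies in $\overline{B_r(x_0)}$, and
$y_t\in B_r(x_0)$ whenever $f(y_t)>0$.
\item \emph{(convergence)} The limit $y_T\coloneqq\lim_{t\to T}y_t$ exists,
assertion $(i)$ holds at $t=T$ too, and
\begin{equation}\label{eq:dist}
  \sd(y_s,y_t)\le g(y_s)-g(y_t),\qquad 0\le s\le t\le T .
\end{equation}
\item \emph{(rates)} For $0\le t\le t_*$,
\begin{equation}\label{eq:rates}
  \eta(f(y_t))\le\eta(f(x_0))-t
  \qquad\text{and}\qquad
  \Gamma(\sd(y_t,y_T))\le\Gamma(r)-t .
\end{equation}
When $T=\infty$, the limit satisfies $f(y_\infty)=0$.
\end{enumerate}
\end{theorem}

The differential inequalities behind this result are classical; for metric versions
see \cite{BB,HM}. The obstacle is a circularity: they are available only inside the
ball, yet they are needed to keep the curve there. In \cite{DMP} this is resolved
by estimates conditional on confinement (Lemma~3.6 there), a three-case analysis of
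the first exit time, and a uniqueness lemma for flows from a minimiser, proved with
a second exit time (Lemma~3.2). We observe instead that
\begin{equation}\label{eq:Lyap}
  t\longmapsto g(y_t)+\min\{\sd(x_0,y_t),\,r\}
\end{equation}
is non-increasing \emph{wherever the curve is}. It starts at a value at most $r$,
so confinement is immediate. An untruncated quantity of this type appears for
gradient descent in \cite{OS}; the truncation is what removes the circularity.

\subsubsection*{Discrete schemes}
The metric form of the second equation in \eqref{eq:smooth} is
\[
  y_{k+1}\in J_\tau(y_k),\qquad
  J_\tau(x)\coloneqq\argmin_{y\in X}\Big\{f(y)+\frac{\sd(x,y)^2}{2\tau}\Big\},
\]
and its solutions are the \emph{proximal point sequences} with step-size $\tau$.

\begin{theorem}[Proximal point sequences]\label{t:prox}
Assume $(A)$ and fix $\tau>0$. If $J_\tau(x)\ne\varnothing$ for each $x\in U$, then
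an infinite proximal point sequence with $y_0=x_0$ exists. Every such sequence has
the following properties.
\begin{enumerate}[$(i)$]
\item \emph{(confinement)} $\sd(x_0,y_k)\le g(x_0)$ for every $k$.
\item \emph{(convergence)} It has a limit $y_\infty$, with
$\sd(x_0,y_\infty)\le g(x_0)$ and $f(y_\infty)=0$.
\item \emph{(distance bound)} $\sd(y_i,y_j)\le g(y_i)-g(y_j)$ for
$0\le i\le j\le\infty$.
\end{enumerate}
In particular, under $(A')$ the sequence and its limit lie in $B_r(x_0)$.
\end{theorem}

This contains \cite[Thm.~1.6]{DMP}, which assumes $(A')$ and the existence of
minimisers for a whole interval of step-sizes.

The bound in $(iii)$ originates with Bolte, Daniilidis, Ley and Mazet
\cite[Thm.~24]{BDLM}. Following them, the proof in \cite{DMP} estimates the distance
to a sublevel set. It quotes Ioffe's error bound \cite{Iof} and applies it on a
slightly enlarged ball, which is why $(A')$ is needed. It also uses a chain rule
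for slopes, estimates for $J_\tau$ quoted from \cite{AGS}, and a lemma on the slope
along the sequence (Lemmas~A.1, 6.2 and~6.5 in \cite{DMP}).

We invoke none of these results. Our observation is that a step violating $(iii)$
would keep $f$ uniformly above its new value on a closed ball, and this would
produce a point of small slope inside that ball. The point is supplied by Ekeland's
principle \cite{Eke}, whose short proof we include. Using that principle to find
points of small slope is a standard idea, which also underlies the error bounds of
\cite{Iof,AC}. For another short metric convergence proof see Lewis and Tian
\cite[Thm.~5.4]{LT}; it requires $\theta$ to be concave and does not give the
constant $1$ in $(iii)$.

\begin{corollary}[Polyak--{\L}ojasiewicz case]\label{c:PL}
Let $\alpha>0$ satisfy $\alpha r^2\ge4f(x_0)$ and $\slo^2\ge\alpha f$ on $U$.
Then curves and sequences as in Theorems~\ref{t:flow} and~\ref{t:prox} satisfy
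\begin{align}
  f(y_t)&\le e^{-\alpha t}f(x_0),
  &\sd(y_t,y_T)&\le e^{-\alpha t/2}\,r,
  &&0\le t\le T,\label{eq:PLc}\\
  f(y_k)&\le\big(1+\tfrac{\alpha\tau}2\big)^{-2k}f(x_0),
  &\sd(y_k,y_\infty)&\le\big(1+\tfrac{\alpha\tau}2\big)^{-k}r,
  &&k\ge0.\label{eq:PLd}
\end{align}
\end{corollary}

Here \eqref{eq:PLc} is \cite[Cor.~1.5]{DMP}, while \eqref{eq:PLd} improves the
factor $1+\alpha\tau$ of \cite[Cor.~1.7]{DMP} to $(1+\alpha\tau/2)^2$. All four
bounds are attained by $f(x)=\alpha x^2/4$ on $\R$, with $r=|x_0|$ and $T=\infty$.
For differentiable functions on $\R^n$ under a global inequality, the optimal factor
was found by Chen, Chewi, Salim and Wibisono \cite[Thm.~9]{CCSW}, by means of the
Hamilton--Jacobi equation.

\subsection*{Plan of the work}
After fixing notation in \S\ref{sec:prelim}, we prove Theorem~\ref{t:flow} in
\S\ref{sec:flow}, and Theorem~\ref{t:prox} and Corollary~\ref{c:PL} in
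\S\ref{sec:prox}. Two examples in \S\ref{sec:comments} concern the hypotheses.
Appendix~\ref{app} proves Ekeland's principle, which is used only in discrete time.

\section{Descent in metric spaces}\label{sec:prelim}

\subsection{Curves of maximal slope}
At $x\in\dom(f)$, the \emph{slope} of $f$ is
\[
  \slo(x)\coloneqq\limsup_{y\to x}\frac{\max\{f(x)-f(y),0\}}{\sd(x,y)},
\]
with value $0$ at isolated points. A locally absolutely continuous curve has a
\emph{metric speed} $|\dot y_t|\coloneqq\lim_{h\to0}\sd(y_t,y_{t+h})/|h|$ at almost
every time, and $\sd(y_s,y_t)\le\int_s^t|\dot y_a|\,\mathrm da$; see
\cite[Thm.~1.1.2]{AGS}.

\begin{definition}[Curve of maximal slope, {\cite[Dfn.~2.2]{DMP}}]
A curve $(y_t)_{t\in[0,T)}$ in $\dom(f)$ is \emph{of maximal slope} if $t\mapsto y_t$
and $t\mapsto f(y_t)$ are absolutely continuous on compact subintervals of $[0,T)$ and
\begin{equation}\label{eq:EDI}
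  -\ddt f(y_t)\ge\tfrac12|\dot y_t|^2+\tfrac12\slo(y_t)^2
  \qquad\text{for a.e. }t .
\end{equation}
\end{definition}

\subsection{The descent order}
For $x\in\dom(f)$ and $y\in X$ we write
\[
  y\preceq x\qquad\text{if}\qquad \sd(x,y)+g(y)\le g(x).
\]
This is the familiar order of Bishop, Phelps and Br{\o}ndsted \cite{Bro}. It implies
$f(y)\le f(x)$, and it is transitive by the triangle inequality.

\begin{lemma}[Limits]\label{l:limit}
Let $(y_t)$ be a family in $\dom(f)$ indexed by $[0,T)$, or by $\N$ with $T=\infty$.
If $y_t\preceq y_s$ whenever $s\le t$, then $y_T\coloneqq\lim_{t\to T}y_t$ exists
and $y_T\preceq y_s$ for every $s$.
\end{lemma}

\begin{proof}
The numbers $g(y_t)\ge0$ are non-increasing, so they converge. Hence $(y_t)$ is
Cauchy as $t\to T$. The set $\{y:y\preceq y_s\}$ is closed, because $g$ is lower
semicontinuous, so it contains the limit.
\end{proof}

\section{Convergence of gradient flows}\label{sec:flow}

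\begin{proof}[Proof of Theorem~\ref{t:flow}]
Write $u(t)\coloneqq f(y_t)$, $v(t)\coloneqq|\dot y_t|$ and $p(t)\coloneqq\slo(y_t)$.
For a.e.\ $t$, the slope $p(t)$ is finite by \eqref{eq:EDI}, and
$u(t)-u(t+h)\le(p(t)+o(1))\,\sd(y_t,y_{t+h})$ as $h\downarrow0$. Thus
$\frac12v^2+\frac12p^2\le-u'\le pv$, which gives the well-known identities
\[
  -u'=v^2=p^2\qquad\text{a.e.}
\]
So $u$ is non-increasing. On $[t_*,T)$ it vanishes, and the curve is constant there.
On $[0,t_*)$ it is positive, so that $\theta(u)$ and $\eta(u)$ are locally
absolutely continuous. At a.e.\ $t<t_*$ with $y_t\in B_r(x_0)$, Condition $(A)$ gives
\begin{equation}\label{eq:diff}
  -\ddt\theta(u)=\theta'(u)\,p\,v\ge v
  \qquad\text{and}\qquad
  -\ddt\eta(u)=\big(\theta'(u)\,p\big)^2\ge1 .
\end{equation}

$(i)$ The function $\ell(t)\coloneqq\min\{\sd(x_0,y_t),r\}$ is locally absolutely
continuous, with $\ell'\le v$ a.e. When $y_t\notin B_r(x_0)$ it is at its maximum, so
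$\ell'=0$ at almost all such times. Therefore $\ell'\le-\ddt\theta(u)$ a.e.\ on
$[0,t_*)$, both inside and outside the ball. This is the monotonicity of
\eqref{eq:Lyap}, and it gives
\[
  \ell(t)\le g(x_0)-g(y_t)<r,\qquad 0\le t<t_* .
\]
Hence $y_t\in B_r(x_0)$ for $t<t_*$. As the curve is continuous, and constant from
$t_*$ on, $(i)$ follows.

$(ii)$ By $(i)$, the inequalities \eqref{eq:diff} hold a.e.\ on $[0,t_*)$.
Integrating the first gives $y_t\preceq y_s$ for $s\le t<t_*$, and then for
$s\le t<T$, again by continuity and constancy. Lemma~\ref{l:limit} yields
$y_T\in\overline{B_r(x_0)}$ and \eqref{eq:dist}. If $f(y_T)>0$, then
$\sd(x_0,y_T)\le r-g(y_T)<r$.

$(iii)$ Integrating the second inequality in \eqref{eq:diff} gives the first bound in
\eqref{eq:rates} for $t<t_*$. It extends to $t=t_*$ because $f(y_{t_*})\le f(y_t)$
by \eqref{eq:dist}; for $t_*=0$ it is trivial. The second bound follows from the
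first, since $\sd(y_t,y_T)\le\theta(f(y_t))$ and $\theta(f(x_0))\le r$. Finally, if
$T=\infty$ and $f(y_\infty)>0$, then $t_*=\infty$, and \eqref{eq:rates} gives
$\eta(f(y_\infty))=-\infty$. This is impossible, as $\eta$ is finite on $(0,\infty)$.
\end{proof}

\section{Convergence of proximal point sequences}\label{sec:prox}

The discrete theorem rests on the fact that a proximal step descends in the order
$\preceq$.

\begin{lemma}[One step]\label{l:step}
Assume $(A)$. If $x\preceq x_0$ and $z\in J_\tau(x)$, then $z\preceq x$.
\end{lemma}

\begin{proof}
Comparing $z$ with $x$ shows that $\rho\coloneqq g(x)-g(z)\ge0$. Suppose that
$\sd(x,z)>\rho$. On the closed ball $Y\coloneqq\{y:\sd(x,y)\le\rho\}$, the minimality
of $z$ gives
\[
  f\ge f(z)+\frac{\sd(x,z)^2-\rho^2}{2\tau}.
\]
Hence $\inf_Yg>g(z)$, and there is $\lambda\in(0,1)$ with
$g(x)-\inf_Yg<\lambda\rho$. Ekeland's principle (Lemma~\ref{l:Ekeland}) provides
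$w\in Y$ such that
\[
  \lambda\,\sd(x,w)\le g(x)-g(w)
  \qquad\text{and}\qquad
  g(y)\ge g(w)-\lambda\,\sd(w,y)\quad\text{for all }y\in Y .
\]
The first inequality gives $\sd(x,w)<\rho$. So $w$ is interior to $Y$, and
$\sd(x_0,w)<\sd(x_0,x)+g(x)\le r$. Since also $f(z)<f(w)\le f(x)\le f(x_0)$, we have
$w\in U$. But for $y$ near $w$ the second inequality gives
\[
  f(y)\ge\theta^{-1}\big(g(w)-\lambda\,\sd(w,y)\big)
  =f(w)-\frac{\lambda+o(1)}{\theta'(f(w))}\,\sd(w,y).
\]
Thus $\theta'(f(w))\,\slo(w)\le\lambda<1$, contrary to $(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:prox}]
Since $g(x_0)\le r$, every point $y\preceq x_0$ either lies in $U$ or is a zero of
$f$. In both cases $J_\tau(y)\neq\varnothing$, because $J_\tau(y)=\{y\}$ at a zero.
By Lemma~\ref{l:step} and induction, the scheme therefore never stops, and any choice
of minimisers satisfies $y_{k+1}\preceq y_k\preceq x_0$. Transitivity and
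Lemma~\ref{l:limit} now give every assertion except $f(y_\infty)=0$. For that one,
fix $y\in X$ and let $k\to\infty$ in
\[
  f(y_\infty)\le f(y_{k+1})\le f(y)+\frac{\sd(y_k,y)^2}{2\tau}.
\]
We obtain $f(y_\infty)-f(y)\le\sd(y_\infty,y)^2/(2\tau)$ for all $y$, so
$\slo(y_\infty)=0$. By $(A)$, the point $y_\infty\preceq x_0$ is not in $U$. It is
therefore a zero of $f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:PL}]
Condition $(A)$ holds with $\theta(u)=2\sqrt{u/\alpha}$, for which
$\eta(u)=\alpha^{-1}\log u$. The distance to the limit is bounded by $g$, and
$g(x_0)\le r$, so it suffices to prove the bounds on $f$. In continuous time the
bound is \eqref{eq:rates} for $t\le t_*$, and it is trivial afterwards.

In discrete time, for $z\in J_\tau(x)$ and any $y$, minimality and the triangle
inequality give $2\tau\,(f(z)-f(y))\le\sd(y,z)\,(2\sd(x,z)+\sd(y,z))$. This yields
the usual estimate $\tau\slo(z)\le\sd(x,z)$. If $f(y_{k+1})>0$, then
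$y_{k+1}\in U$, and so
\begin{equation}\label{eq:rec}
  g(y_k)-g(y_{k+1})\ge\sd(y_k,y_{k+1})\ge\tau\slo(y_{k+1})
  \ge\frac{\tau}{\theta'(f(y_{k+1}))}.
\end{equation}
As $1/\theta'=\alpha\theta/2$, this reads $g(y_k)\ge(1+\alpha\tau/2)\,g(y_{k+1})$,
which is also true when $f(y_{k+1})=0$. It remains to iterate and square.
\end{proof}

\begin{remark}[Other parameter functions]
Inequality \eqref{eq:rec} holds for any $\theta$ satisfying $(A)$. If $\theta$ is
concave, its left-hand side is at most $\theta'(f(y_{k+1}))\,(f(y_k)-f(y_{k+1}))$.
Hence $f(y_k)-f(y_{k+1})\ge\tau/\theta'(f(y_{k+1}))^2$ whenever $f(y_{k+1})>0$. This
is the recursion behind the rates in \cite[Cor.~6.7]{DMP}, obtained here without
De Giorgi's integral formula.
\end{remark}

\section{Comments on the hypotheses}\label{sec:comments}

In both examples $X$ is a subset of $\R$, $x_0=r=1$, and $\theta(u)=u$. The
inequalities in $(A)$ hold because the slope equals $1$ on $U$.

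\begin{example}[The critical radius]
Let $X=[0,1]\cup\{2\}$, with $f(x)=x$ on $[0,1]$ and $f(2)=0$. Then
$J_1(x_0)=\{0,2\}$, whereas $\overline{B_r(x_0)}=[0,1]$. So under $(A)$ alone a
proximal point sequence, unlike a flow, may leave the closure of the open ball. By
Theorem~\ref{t:prox} it stays in the closed ball.
\end{example}

\begin{example}[Completeness is needed for a single step]
Let $X=(\frac12,1]\cup\{3\}$, which is not complete, with $f(x)=x$ on $(\frac12,1]$
and $f(3)=0$. Then $J_5(x_0)=\{3\}$, and this step has length $2$ although $g$ drops
by $1$. Any proof of Lemma~\ref{l:step} must therefore use completeness, as ours does
through Lemma~\ref{l:Ekeland}.
\end{example}

\appendix
\section{Ekeland's principle}\label{app}

We reproduce the standard proof of the form of \cite[Thm.~1.1]{Eke} used above.

\begin{lemma}\label{l:Ekeland}
Let $Y\subset X$ be closed, $x\in Y\cap\dom(f)$, and $\lambda>0$. There is $w\in Y$
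with $\lambda\,\sd(x,w)\le g(x)-g(w)$ and $g(y)\ge g(w)-\lambda\,\sd(w,y)$ for all
$y\in Y$.
\end{lemma}

\begin{proof}
Replacing $(X,\sd)$ by $(Y,\lambda\sd)$, we may assume that $Y=X$ and $\lambda=1$.
Put $w_0\coloneqq x$, and choose $w_{n+1}\preceq w_n$ with
$g(w_{n+1})\le\inf\{g(y):y\preceq w_n\}+2^{-n}$. By Lemma~\ref{l:limit}, the sequence
has a limit $w$, and $w\preceq w_n$ for all $n$. In particular $w\preceq x$. If some
$y$ had $g(y)<g(w)-\sd(w,y)$, then $y\preceq w\preceq w_n$. Hence
$g(w)\le g(w_{n+1})\le g(y)+2^{-n}$ for all $n$, contradicting $g(y)<g(w)$.
\end{proof}

\end{document}
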